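# On the critical exponents of minimal rearrangements at the freezing transition

Claude

*Autonomous unpublished manuscript*

**Abstract.** As a random constraint satisfaction problem approaches its freezing transition, changing one variable of a typical solution forces more and more other variables to change. Montanari and Semerjian for XORSAT, and Semerjian for coloring and satisfiability, argued from a scaling ansatz that these rearrangements diverge with exponents of mode-coupling type. We prove this on Poisson trees, for $k$-XORSAT and $q$-coloring with any $k,q\ge3$ and for $k$-SAT with $k$ large enough. We obtain the critical tail, the scaling limits on both sides of the transition, and the limit law and moments of the large rearrangements. For $k$-SAT with large $k$ the predicted values of the exponents turn out to be inexact, and we give the correct ones. Known local limit theorems carry the results to the infinite size limit of random instances, for XORSAT with $k\ge3$, coloring with $q\ge14$ and SAT with large $k$.

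## I. Introduction

A constraint satisfaction problem (CSP) asks for values of $N$ discrete variables that meet a list of local conditions. We shall work with three examples:

- $k$-XORSAT, where each constraint fixes the parity of $k$ boolean variables;
- $q$-COL, where the two ends of each edge of a graph must receive different colors out of $q$;
- $k$-SAT, where each constraint excludes one assignment of $k$ boolean variables.

Draw $\alpha N$ constraints uniformly at random, then draw a uniform solution. For small $\alpha$, a typical variable can be changed by modifying a bounded number of others. Beyond the freezing threshold this fails for a positive fraction of the variables.

Semerjian [1], extending his study of XORSAT with Montanari [2], described how the first regime ends. The central claim of [1] is that, at distance $\delta$ from the threshold, the minimal size of a rearrangement diverges as $\delta^{-\nu}$, where

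$$\nu=\frac1{2a}+\frac1{2b},\qquad \frac{\Gamma(1-a)^2}{\Gamma(1-2a)}=\frac{\Gamma(1+b)^2}{\Gamma(1+2b)}=\lambda ,\tag{1}$$

and $\lambda$ is an explicit parameter of the model. These are the relations of Götze's mode-coupling theory of liquids [3]. The derivation in [1, 2] is heuristic: it assumes a power law at the threshold and two scaling forms near it, and then matches them.

The location of the transition has since been studied rigorously. It is known for XORSAT [4, 5], for coloring with enough colors [6], and for a family of symmetric boolean problems with large constraints [7]. For $k$-SAT with large $k$, Wang, Yin, Yu and Zhang [8] recently confined it to a narrow interval and bounded the rearrangements by $O(\ln N)$ below that interval. To our knowledge the divergence (1) has not been proved for any of these problems, even on trees. A physical derivation of the same relations for kinetically constrained models is given in [9].

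In this paper we prove (1) on Poisson trees, with asymptotic equivalents and limit laws, for XORSAT and COL with $k,q\ge3$ and for SAT with large $k$. We also treat the frozen side of the transition. For XORSAT and COL the parameter $\lambda$ is the predicted one. For SAT with large $k$ it is strictly smaller than the value given in [1].

The scaling equation, and the use of left and right critical eigenvectors to reach it, come from mode-coupling theory [3]. Our main observation is that the integrated form of this equation obeys a comparison principle for the majorization order of Hardy, Littlewood and Pólya [10]. This principle needs no smoothness and tolerates the error terms of the discrete problem. We combine it with barrier and sliding arguments of the kind used for elliptic equations [11]. Barriers were also used by Auffinger and Cable [12] for another recursion made of minima and sums, whose critical behavior is different.

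Section II recalls the tree recursions and Sec. III states the results. They are proved in Sec. IV, first in a general setting and then for each example; the details for SAT are in Appendix A. Section V passes to random instances, and Sec. VI lists what remains open.

## II. Definitions

Given a solution and a variable $i$, the *minimal size of a rearrangement* (m.s.r.) is the smallest Hamming distance to a solution in which $i$ has another value. The tree ensembles are the Poisson Galton–Watson trees that describe the neighborhood of a variable in a random instance. For $t\ge0$, let $Q(t)$ be the probability that the m.s.r. of the root exceeds $t$, in the limit of infinite depth.

We recall the exact recursions for $Q$ from [1, Sec. III]. Put $r=k-1$, or $r=q-1$ for COL. Sizes take values in $\{1,2,\dots,\infty\}$, and the copies on the right-hand sides are independent.

- **$k$-XORSAT.** Let $\gamma=\alpha k$. Then $Q(t)=\mathbb P(S>t)$, where
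$$S\overset{d}{=}1+\sum_{j=1}^{l}\min(S_{j,1},\dots,S_{j,r}),\qquad l\sim\text{Poisson}(\gamma).\tag{2}$$

- **$q$-COL.** Let $\gamma=2\alpha/r$. Then $Q$ is the $r$-th power of the XORSAT function with the same $r$ and $\gamma$.

- **$k$-SAT.** Let $\gamma=\alpha k/2^k$, $p(x)=e^x/(1+e^x)$ and $U(x_1,\dots,x_r)=-\ln(1-\prod_i p(x_i))$. The size is coupled to a field $X$, which is $-2h$ in the notation of [1]:
$$(X,S)\overset{d}{=}\Big(\sum_{j=1}^{l}U_j-\sum_{j=1}^{l'}U'_j,\ \ 1+\sum_{j=1}^{l}Y_j\min_{i\le r}S_{j,i}\Big).\tag{3}$$
Here $l,l'$ are Poisson with mean $2^r\gamma$, $U_j=U(X_{j,1},\dots,X_{j,r})$, and the $U'_j$ are independent copies of $U_1$. Given the pairs $(X_{j,i},S_{j,i})$, the $Y_j$ are independent Bernoulli variables of parameter $\prod_ip(X_{j,i})$, and $0\cdot\infty=0$. Then $Q(t)=\mathbb E[2p(X)\,\mathbb I(S>t)]$.

For SAT we take as stationary law $\mathcal P_\gamma$ of $X$ the limit of the iteration started from $X=0$, that is, from a free boundary. Appendix A shows that this limit exists and is continuous in $\gamma$ when $k$ is large and $\gamma\le2\ln k$. This range contains the transition.

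Each generation adds one to the size. The law of the sizes is therefore determined by induction on $t$, and $Q(t)$ is continuous in $\gamma$ for fixed $t$. Define

$$\gamma_{\rm p}=\inf\{\gamma:Q(\infty)>0\},\qquad \Delta=\gamma_{\rm p}-\gamma,\qquad n_\epsilon=\inf\{t:Q(t)\le\epsilon\}.$$

Let $\alpha_{\rm p}$ be the density corresponding to $\gamma_{\rm p}$, let $\delta=\alpha_{\rm p}-\alpha$, and let $\phi_{\rm p}$ be the value of $Q(\infty)$ at $\delta=0$.

## III. The freezing transition in random tree ensembles

For $\lambda\in(0,1)$, Eq. (1) determines $a\in(0,\frac12)$ and $b>0$. For a locally square integrable function $f$ on $[0,\infty)$ we write

$$I_f(t)=\int_0^tf,\qquad M_f(t)=\int_0^tf^2,\qquad \Phi[f]=\lambda M_f-f*f,$$

where $f*f(t)=\int_0^tf(s)f(t-s)\,ds$. Equation (1) says that $\Phi[t^{-a}]=\Phi[t^b]=0$. Throughout, $\sim$ means that the ratio tends to one.

**Theorem 1.** *Consider the tree ensemble of $k$-XORSAT with $k\ge3$, of $q$-COL with $q\ge3$, or of $k$-SAT with $k$ large enough. Then $\phi_{\rm p}>0$, and there are $\lambda\in(0,1)$ and $A,K>0$ such that the following holds with $\sigma=K\delta$.*

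*(i) At $\delta=0$, $Q(t)-\phi_{\rm p}\sim At^{-a}$ as $t\to\infty$.*

*(ii) The equation $\Phi[G](t)=\pm t$ has exactly one nonincreasing solution $G_\pm$ with $G_\pm(t)\sim t^{-a}$ as $t\to0$. It is continuous. As $t\to\infty$, $G_-(t)\to(1-\lambda)^{-1/2}$ and $G_+(t)\sim-Bt^b$ for some $B>0$. With $t_\sigma=(A^2/|\sigma|)^{1/2a}$, for every $t>0$,*

$$|\sigma|^{-1/2}\,[Q(t\,t_\sigma)-\phi_{\rm p}]\longrightarrow G_\pm(t)\qquad(\delta\to0^\pm).$$

*(iii) Let $t'_\sigma=(B^2\sigma)^{-1/2b}\,t_\sigma$. As $\delta\to0^+$, $Q(t\,t'_\sigma)$ converges to a strictly decreasing function $\mathcal Q$ at all its continuity points $t>0$. Moreover $\mathcal Q(\infty)=0$, and $\phi_{\rm p}-\mathcal Q(t)\sim t^b$ as $t\to0$.*

*(iv) As $\delta\to0^+$, $n_\epsilon\sim C_\epsilon\,\delta^{-\nu}$ for each $\epsilon\in(0,\phi_{\rm p})$. For each integer $j\ge1$, the $j$-th moment of the m.s.r. is $\sim C'_j\,\delta^{-j\nu}$. All these constants are positive and finite.*

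The next statement identifies $\lambda$.

**Theorem 2.** *For XORSAT and COL, $\lambda=(r-1)/(rz)$, where $z$ is the positive root of $e^z=1+rz$. For SAT with large $k$, $\lambda$ is given by Eq. (A15), and as $k\to\infty$*

$$\lambda=\frac{2^k(k-2)}{\alpha_{\rm p}k(k-1)\phi_{\rm p}^{k-1}}\,\Big(1-2^{-k}+o(2^{-k})\Big).\tag{4}$$

For 3-XORSAT and 3-COL this confirms the values $a\approx0.422$, $b\approx1.222$ and $\nu\approx1.594$ of [1].

For SAT, the formula of [1] is the first factor in (4). Since (i) determines $a$, and hence $\lambda$, that formula is incorrect for all large $k$. The calculation in [1] averages the recursion over the fields and leaves out a field-dependent correction of order $t^{-2a}$. This correction cancels when the recursion is tested against its left critical eigenvector, and that eigenvector is not constant.

## IV. Critical behavior

The letter $C$ denotes constants that may change from line to line.

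### A. General case

We shall show that in each model $g_\sigma=Q-\phi_{\rm p}$, or a simple transform of it, fits the following framework.

**Proposition 3.** *Fix $\lambda\in(0,1)$. For $\sigma$ near $0$, let $g_\sigma:[0,\infty)\to[-1,1]$ be nonincreasing. Suppose that for all $t>0$*

$$|\Phi[g_\sigma](t)-\sigma t|\le C\Big(1+\int_0^t|g_\sigma|^3+|\sigma|^{3/2}t\Big),\tag{H1}$$

$$M_{g_\sigma}(2t)\le C\,\big(M_{g_\sigma}(t)+|\sigma|t\big),\tag{H2}$$

*and that*

$$g_\sigma\to g_0\text{ pointwise as }\sigma\to0,\qquad g_0(\infty)=0,\qquad M_{g_0}(\infty)=\infty.\tag{H3}$$

*Then statements (i) and (ii) of Theorem 1 hold with $g_\sigma$ in place of $Q-\phi_{\rm p}$. Every subsequential limit $\mathcal G(t)$ of $g_\sigma(t\,t'_\sigma)$, as $\sigma\to0^+$, satisfies*

$$\mathcal G(t)=-t^b+O(t^{3b/2})\qquad(t\to0).\tag{5}$$

The proof uses three lemmas. The first is the comparison principle. The second says that an approximate solution comes close to a pure power along a sequence of scales. The third says that it then stays close.

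#### 1. Comparison

Norms and scalar products are those of $L^2(0,t)$ unless indicated otherwise.

**Lemma 4.** *Let $f,h\in L^2(0,t)$ be nonincreasing, with $I_f(t)=I_h(t)$. Let $W_\pm$ be the positive and negative parts of $W=I_f-I_h$, and let $w_\pm=W_\pm'$. Then $\Phi[f](t)-\Phi[h](t)=J_+-J_-$, where*

$$\lambda\max\Big(\|w_\pm\|^2,\int_0^tW_\pm|dh|\Big)\le J_\pm\le2\|f+h\|\,\|w_\pm\|.$$

*Moreover $\|w_-\|^2\le\int_0^tW_-|dh|$.*

*Proof.* For any nonincreasing $u\in L^2(0,t)$, integration by parts gives

$$\langle u,w_\pm\rangle=\int_0^tW_\pm|du|\ge0.$$

There is no boundary term at $0$, because $u(s)=O(s^{-1/2})$ and $W_\pm(s)=o(s^{1/2})$. The same holds at $t$.

Put $u(s)=\lambda(f+h)(s)-(f+h)(t-s)$ and $J_\pm=\langle u,w_\pm\rangle$. Since $\Phi$ is quadratic, $\Phi[f](t)-\Phi[h](t)=\langle u,f-h\rangle=J_+-J_-$. The upper bound on $J_\pm$ is the Cauchy–Schwarz inequality.

The function $s\mapsto-(f+h)(t-s)$ is nonincreasing. Hence $J_\pm\ge\lambda\langle f,w_\pm\rangle+\lambda\langle h,w_\pm\rangle$, and both terms are nonnegative. The remaining claims follow from $\|w_\pm\|^2=\pm\langle f-h,w_\pm\rangle$. ∎

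From now on $\psi$ is one of the two decreasing functions $t^{-a}$ and $-t^b$, and $x\in\{-a,b\}$ is its exponent. Given $f$, set $c(t)=I_f(t)/I_\psi(t)$. We apply Lemma 4 on $(0,t)$ with $h=c(t)\psi$. Then

$$\Phi[h]=0,\qquad W(s)=(c(s)-c(t))\,I_\psi(s).\tag{6}$$

#### 2. Approaching a pure power

**Lemma 5.** *Let $f$ be nonincreasing and locally square integrable on $[0,\infty)$, with $M_f(\infty)=\infty$ and $\Phi[f]=o(M_f)$ at infinity. Take $\psi=t^{-a}$ if $f\ge0$, and $\psi=-t^b$ otherwise. There are $t_n\to\infty$ such that $c(t_n)>0$ and*

$$\|f-c(t_n)\psi\|^2_{L^2(0,t_n)}=o(M_f(t_n)).$$

*Proof.* The function $c$ is continuous and positive on some half-line $[T,\infty)$. By Cauchy–Schwarz, $\|h\|^2=CI_f(t)^2/t\le CM_f(t)$.

It is enough to find $t_n$ for which one of $\|w_+\|^2$, $\|w_-\|^2$ is $o(M_f(t_n))$. By Lemma 4 the corresponding $J$ is then $o(M_f(t_n))$. The other $J$ is too, since $J_+-J_-=\Phi[f](t_n)$, and this bounds the other norm.

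Suppose first that $\ln c$ is unbounded on $[T,\infty)$. Choose $t_n\to\infty$ at which $c$ attains its maximum or minimum over $[T,t_n]$. By (6), one of $W_\pm$ vanishes on $[T,t_n]$. Its derivative has squared norm at most $\|f-h\|^2_{L^2(0,T)}=o(M_f(t_n))$.

Suppose now that $\ln c$ is bounded. Choose $t_n\to\infty$ so that $c(t_n)$ tends to $\liminf c$ if $x=-a$, and to $\limsup c$ if $x=b$. For each $\eta>0$ there is $T_\eta$ such that $W_-\le\eta|I_\psi|$ on $[T_\eta,t_n]$ for large $n$. The integral of $W_-|dh|$ over $(0,T_\eta)$ stays bounded, because $W_-(s)=O(s^{1/2})$ and $x>-\frac12$. Thus

$$\|w_-\|^2\le\int_0^{t_n} W_-|dh|=o(t_n^{1+2x})=o(M_f(t_n)).\qquad∎$$

#### 3. Staying close to a pure power

We shall use the following bound, valid for any nonincreasing $f$:

$$t f(t)^2\le M_f(2t).\tag{7}$$

To see it, integrate $f^2$ over $(0,t)$ if $f(t)\ge0$, and over $(t,2t)$ otherwise.

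**Lemma 6.** *Let $f$ be nonincreasing and satisfy, for $t\ge2$,*

$$|\Phi[f](t)|\le\epsilon_0+\epsilon_1t+\epsilon_2\int_2^t|f|^3,\qquad M_f(2t)\le C_0M_f(t)+\epsilon_1t.\tag{8}$$

*There are $\eta_0,C_1>0$, depending only on $\lambda$ and $C_0$, with the following property. Let $0<\eta\le\eta_0$ and $R\ge2$. Suppose that $\|f-\psi\|_{L^2(0,2)}\le\eta$, and that $\epsilon_0$, $\epsilon_1t^{-2x}$ and $\epsilon_2t^x$ are at most $\eta$ on $[1,R]$. Then $|c(t)-1|\le C_1\eta$ on $[1,R]$, and $|f(t)|\le C_1t^x$ on $[2,R]$.*

*Proof.* Put $\beta=\min(|x|,\frac12+x)$ and $\omega(t)=t^{-\beta}+(t/R)^\beta$. The monomials $\epsilon_1t^{-2x}$ and $\epsilon_2t^x$ are at most $\eta\,\omega(t)$ on $[1,R]$.

Suppose that $t\in[2,R]$ and $|c-1|\le\frac12$ on $[1,t]$. By monotonicity $f(s)$ lies between its averages over $(s,2s)$ and $(s/2,s)$. Hence $|f(s)|\le Cs^x$ for $2\le s\le t/2$, and $M_f(\max(2,t/2))\le Ct^{1+2x}$. Two applications of the second inequality in (8) give $M_f(2t)\le Ct^{1+2x}$, so $|f(t)|\le Ct^x$ by (7). The same bound holds at all earlier times in $[2,t]$. The first inequality in (8) now gives

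$$|\Phi[f](t)|\le C\eta\,\omega(t)\,t^{1+2x}.\tag{9}$$

Let $\chi(t)=2-t^{-\beta}+(t/R)^\beta$. It is increasing and takes values in $[1,3]$ on $[1,R]$. We claim that $|c-1|<H\eta\chi$ on $[1,R]$, for a large constant $H$ and $\eta_0=1/(6H)$. The constants $C$ below do not depend on $H$.

By Cauchy–Schwarz,

$$|c(s)-1|\le(1+x)\,\eta\,s^{-1/2-x}\qquad(0<s\le2),\tag{10}$$

so the claim holds on $[1,2]$. Suppose that it first fails at $t>2$. Then (9) holds at $t$. For $1\le s<t$, the difference $c(t)-c(s)$ has the sign of $c(t)-1$, and its modulus is at least $H\eta(\chi(t)-\chi(s))$. So $W$ has a constant sign on $[1,t)$. Integrating $|W||dh|$ over $(t/2,3t/4)$ shows that the $J$ with this sign is at least

$$C^{-1}H\eta\,\omega(t)\,t^{1+2x}.$$

The function $W$ can have the opposite sign only at points $s<1$ where $|c(s)-1|\ge|c(t)-1|$. By (10) these points lie in an interval $(0,s_0]$ with $s_0\le1$ and $|c(t)-1|\,s_0^{1/2+x}\le C\eta$. The corresponding $w_\pm$ has norm at most

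$$\|f-\psi\|_{L^2(0,s_0)}+|c(t)-1|\,\|\psi\|_{L^2(0,s_0)}\le C\eta.$$

Its $J$ is therefore at most $C\eta\,t^{1/2+x}\le C\eta\,\omega(t)\,t^{1+2x}$. For large $H$ the two bounds contradict (9), since $J_+-J_-=\Phi[f](t)$. This proves the claim, and the bound on $f$ follows from the second paragraph. ∎

#### 4. Proof of Proposition 3

For $T,D>0$, the function $f(t)=g_\sigma(Tt)/D$ satisfies (8) with a fixed $C_0$ and

$$\epsilon_0=\frac{C}{TD^2}\Big(1+\int_0^{2T}|g_\sigma|^3\Big),\qquad\epsilon_1=\frac{C|\sigma|}{D^2},\qquad\epsilon_2=CD.\tag{11}$$

*The critical point.* By (H3) we have $g_0\ge0$ and $1+\int_0^tg_0^3=o(M_{g_0}(t))$. Lemma 5 therefore applies to $g_0$ with $\psi=t^{-a}$.

Take $T=t_n/2$ and $D=c(t_n)T^x$. The rescaled function tends to $\psi$ in $L^2(0,2)$, and $TD^2$ is of the order of $M_{g_0}(t_n)=o(T)$. Thus $\epsilon_0,\epsilon_2\to0$ and $\epsilon_1=0$. Lemma 6 applies for every $R$, with some $\eta_n\to0$.

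Consequently $I_{g_0}/I_\psi$ stays within a factor $1\pm C_1\eta_n$ of $c(t_n)$ beyond $t_n$. It has a limit $A\in(0,\infty)$. Since $g_0$ is monotone, $g_0(t)\sim At^{-a}$.

*The intermediate scale.* Put $f_\sigma(t)=|\sigma|^{-1/2}g_\sigma(t\,t_\sigma)$ and fix $\eta\le\eta_0$. Take $T$ large and $D=AT^{-a}$. At $\sigma=0$, the numbers $\epsilon_0$, $\epsilon_2$ and $\|f-\psi\|_{L^2(0,2)}$ are at most $\eta/2$. By (H3), Lemma 6 applies for small $\sigma$, with $TR=(\eta/C)^{1/2a}t_\sigma$. It gives

$$|I_{f_\sigma}(t)/I_\psi(t)-1|\le C_1\eta\qquad\text{for }\ T/t_\sigma\le t\le(\eta/C)^{1/2a}.\tag{12}$$

Together with $|g_\sigma|\le1$, it also gives $|f_\sigma(t)|\le Ct^{-a}$ near $0$, uniformly in $\sigma$. By (H2) and (7), the $f_\sigma$ are then uniformly bounded on compact subsets of $(0,\infty)$.

By Helly's theorem, any sequence $\sigma\to0^\pm$ has a subsequence along which $f_\sigma$ converges to a nonincreasing $G$, almost everywhere and in every $L^2(0,t)$. By (12), $G(t)\sim t^{-a}$ at $0$. Since $a<\frac12$, we have $|\sigma|t_\sigma\to\infty$. Dominated convergence gives

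$$\frac1{|\sigma|t_\sigma}\int_0^{t\,t_\sigma}|g_\sigma|^3=\int_0^tf_\sigma(s)^2\,|g_\sigma(s\,t_\sigma)|\,ds\longrightarrow0.\tag{13}$$

Hence $\Phi[G](t)=\pm t$ and $M_G(2t)\le C(M_G(t)+t)$.

To prove uniqueness, let $G_1,G_2$ be two nonincreasing solutions equivalent to $t^{-a}$ at $0$. For $\theta>1$ the function $f(t)=G_1(t/\theta)$ solves the same equation, and $W=I_f-I_{G_2}$ is positive near $0$. At a first positive zero of $W$, Lemma 4 would give $0=J_+\ge\lambda\|w_+\|^2>0$. So $W>0$ everywhere. Letting $\theta\to1$ and exchanging the two solutions gives $I_{G_1}=I_{G_2}$.

To prove continuity, suppose that a solution $G$ jumps by $j>0$ at $t$. As $u\to0^+$,

$$G*G(t+u)-G*G(t)=O(u)-2\int_0^{t/2}G(s)\,[G(t-s)-G(t+u-s)]\,ds.$$

The bracket is nonnegative, has integral $O(u)$, and is at least $j$ for $0<s<u$. The increment is thus at most $O(u)-2jI_G(u)$. The equation makes it $O(u)$, whereas $I_G(u)/u\to\infty$. So $G$ is continuous, and $f_\sigma\to G_\pm$ at every point.

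*The behavior of $G_\pm$ at infinity.* The function $I_{G_-}-\frac12I_\psi$, with $\psi=t^{-a}$, is positive near $0$. At a first positive zero $t$, Lemma 4 would give $-t=J_+\ge0$. Hence $I_{G_-}>0$ everywhere, which forces $G_-\ge0$.

If $G_\pm(\infty)$ is finite, dividing the equation by $t$ gives $(\lambda-1)G_\pm(\infty)^2=\pm1$. This determines $G_-(\infty)$ and shows that $G_+\to-\infty$.

In particular $\Phi[G_+]=o(M_{G_+})$, and Lemma 5 applies to $G_+$ with $\psi=-t^b$. We rescale as at the critical point. Now (8) holds with $\epsilon_0=\epsilon_2=0$ and $\epsilon_1=C/D^2\to0$. Lemma 6 again applies for every $R$, and $G_+(t)\sim-Bt^b$ with $0<B<\infty$.

*The final scale.* Keep $\psi=-t^b$ and fix $\eta\le\eta_0$. Take $T=T_0t_\sigma$ with $T_0$ large, and $D=\sigma^{1/2}BT_0^b=(T/t'_\sigma)^b$. As $\sigma\to0^+$, the function $f$ tends in $L^2(0,2)$ to $G_+(T_0t)/(BT_0^b)$, which is within $\eta/2$ of $\psi$. Also $\epsilon_1=C/(BT_0^b)^2\le\eta$, and $\epsilon_0\to0$ by (13).

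Lemma 6 thus applies with $TR=(\eta/C)^{1/b}t'_\sigma$. In the limit, $|I_{\mathcal G}/I_\psi-1|\le C_1\eta$ on $(0,(\eta/C)^{1/b}]$. As $\eta$ is arbitrary,

$$I_{\mathcal G}(t)=I_\psi(t)+O(t^{1+2b}).$$

Finally, $\mathcal G(t)$ lies between its averages over the two intervals of length $t^{1+b/2}$ adjacent to $t$. This gives (5). ∎

#### 5. A bound on cubic terms

The next lemma controls the remainder when (H1) is checked. We state it for vector values, as needed for SAT.

**Lemma 7.** *Let $g$ and $m$ be constant on each interval $[n,n+1)$. Suppose that $g$ is real and nonincreasing, and that $m$ takes values in a normed space with $\|m(t)-m(t')\|\le|g(t)-g(t')|$. Form $\mathcal T=m*m*m$ using a symmetric trilinear map of norm at most one into another normed space. Then, with $u=\max(|g|,\|m\|)$,*

$$\|\mathcal T'(t)\|\le8\int_0^tu^3.$$

*Proof.* By averaging $g$ and $m$ over $[t,t+\epsilon]$ and letting $\epsilon\to0$, it suffices to treat Lipschitz functions. Rescaling the integration variables by $t$ gives

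$$t\mathcal T'=2\mathcal T+3\,(sm'(s))*m*m.$$

Hölder's inequality gives $\|\mathcal T(t)\|\le t\int_0^tu^3$. Since $u*u\le M_u$, the last convolution has norm at most

$$-\int_0^tg'(s)\,s\,M_u(t-s)\,ds=\int_0^tg(s)\,[M_u(t-s)-s\,u(t-s)^2]\,ds\le2t\int_0^tu^3,$$

again by Hölder's inequality. ∎

### B. $k$-XORSAT

#### 1. The threshold

By (2), $Q(t+1)\ge1-e^{-\gamma Q(t)^r}$, with equality at $t=\infty$. So $Q(\infty)$ is the largest fixed point of $y\mapsto1-e^{-\gamma y^r}$, and

$$\gamma_{\rm p}=\min_{z>0}\frac{z}{(1-e^{-z})^r}.\tag{14}$$

The minimum is attained only at the positive root $z$ of $e^z=1+rz$. Put $F=e^{-z}$ and $\phi=\phi_{\rm p}=1-F$. Then $F\gamma_{\rm p}r\phi^{r-1}=1$, and the only fixed points at $\gamma_{\rm p}$ are $0$ and $\phi$.

Set $\lambda=(r-1)F/\phi=(r-1)/(rz)$. The convex function $e^u-1-ru$ has positive derivative at its second zero $z$. Hence $1+rz>r$, and $\lambda\in(0,1)$.

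#### 2. Reduction to the general case

Write $\tilde f(s)=s\int_0^\infty e^{-st}f(t)\,dt$ and $f^+(t)=f(t+1)$. Let $g=Q-\phi$ and $m=\gamma Q^r-z$. Equation (2) reads $1-\widetilde{Q^+}=\exp(-\gamma\widetilde{Q^r})$, that is,

$$\widetilde{g^+}=F\,(1-e^{-\tilde m}).\tag{15}$$

The function $\tilde m$ is the Laplace transform of a signed measure of bounded total variation. The same is true of $e^{-\theta\tilde m}$, uniformly in $\theta\in[0,1]$ and in $\gamma$ near $\gamma_{\rm p}$. Apply Taylor's formula with integral remainder to (15), divide by $s^2$ and invert the transform. At second and third order this gives

$$I_{g^+}=F\,[I_m-\rho_2*m*m]=F\,[I_m-\tfrac12m*m+\rho_3*(m*m*m)'],\tag{16}$$

where $\rho_2,\rho_3$ are measures of uniformly bounded total variation.

We have $0\le I_g-I_{g^+}\le1$, and

$$Fm-g=\frac{r-1}{2\phi}\,g^2-F\phi^r\Delta+O(|g|^3+|\Delta|^{3/2}).$$

By Hölder's inequality, $F^2m*m-g*g$ is $O(\int_0^t|g|^3+|\Delta|^{3/2}t)$. Lemma 7, applied with a multiple of $g$, gives the same bound for the cubic term. Multiplying the third-order form of (16) by $2F$, we obtain (H1) with

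$$\sigma=2F^2\phi^r\Delta.$$

For (H2) we use the inequality $Q^r-\phi^r-r\phi^{r-1}g\ge\phi^{r-2}g^2$, valid for all $Q\ge0$. The second-order form of (16) then gives

$$M_g(t)\le C|\Delta|t+C\,|\rho_2*m*m(t)|.\tag{17}$$

Moreover

$$|m*m(u)|\le2\|m\|_{L^2(0,u/2)}\|m\|_{L^2(u/2,u)},\qquad|m|\le C(|g|+|\Delta|).\tag{18}$$

Hence

$$M_g(t)\le C|\Delta|t+C\,(M_g(t/2)+\Delta^2t)^{1/2}(M_g(t)+\Delta^2t)^{1/2},$$

which implies (H2).

If $g$ were square integrable at $\Delta=0$, then $m*m$ would be bounded and tend to zero by (18). Then (17) would force $g=0$, whereas $g(0)=F$. The rest of (H3) is already known. Proposition 3 now gives (i) and (ii).

#### 3. The final scale

By Helly's theorem, $Q(t\,t'_\sigma)$ has subsequential limits $\mathcal Q$. Each satisfies

$$1-\tilde{\mathcal Q}=\exp(-\gamma_{\rm p}\widetilde{\mathcal Q^r}),\qquad\phi-\mathcal Q(t)\sim t^b\quad(t\to0).\tag{19}$$

Thus $\mathcal Q(\infty)$ is a fixed point smaller than $\phi$, and it is $0$.

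Let $\mathcal Q_1,\mathcal Q_2$ be two limits. Replace $\mathcal Q_1(t)$ by $\mathcal Q_1(t/\theta)$ with $\theta>1$, which preserves the first equation in (19). Then $w=\mathcal Q_1-\mathcal Q_2$ is positive near $0$. Subtracting the two equations gives

$$I_w=\rho*I_{\Omega w},\qquad\Omega=\gamma_{\rm p}\sum_{j=0}^{r-1}\mathcal Q_1^j\mathcal Q_2^{r-1-j}.$$

Here $\rho$ has Laplace transform $\int_0^1\exp(-\gamma_{\rm p}[u\widetilde{\mathcal Q_1^r}+(1-u)\widetilde{\mathcal Q_2^r}])\,du$. It is a mixture of compound Poisson laws, with an atom $F$ at $0$.

The function $\Omega$ is nonnegative, nonincreasing, and not constant near $0$. If $t$ were a first positive zero of $I_w$, we would have

$$I_{\Omega w}(u)=\Omega(u)I_w(u)+\int_0^uI_w\,|d\Omega|>0\qquad(0<u\le t),$$

and hence $I_w(t)>0$. So $I_w>0$ everywhere. Letting $\theta\to1$ and using symmetry shows that the limit is unique.

By (19), $\mathcal Q$ is the tail of a compound Poisson law with arbitrarily small positive jumps. The support of this law is a closed additive semigroup with arbitrarily small positive elements, so it is $[0,\infty)$. Hence $\mathcal Q$ is strictly decreasing, which proves (iii).

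#### 4. Quantiles and moments

The scale $t'_\sigma$ is a constant multiple of $\delta^{-\nu}$. The statement on $n_\epsilon$ thus follows from (iii).

For a cutoff $L$, put $Z=\int_0^Ljt^{j-1}Q(t)\,dt$. Truncating each summand of (2) at $L$ gives

$$Z\le C_j\Big(1+\int_0^Ljt^{j-1}Q(t)^r\,dt\Big)\le C_j\,(1+n_\epsilon^j+\epsilon Z).\tag{20}$$

Take $\epsilon<\min(\phi,1/(2C_j))$ and let $L\to\infty$. All moments of $S/t'_\sigma$ are then bounded as $\delta\to0^+$, so they converge to those of the limit law. This proves (iv).

### C. $q$-COL

Let $Q$, $\phi$ and $g$ be the XORSAT quantities, and put $\zeta=r\phi^{r-1}$. The coloring function satisfies $Q^r-\phi^r=\zeta g\,(1+O(g))$. Statements (i)–(iii) follow with the same $\lambda$, after replacing $A$, $\sigma$ and $\mathcal Q(t)$ by $\zeta A$, $\zeta^2\sigma$ and $\mathcal Q(\zeta^{-1/b}t)^r$. Statement (iv) follows because $Q^r\le Q$.

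### D. $k$-SAT

The unknown is now a measure on the fields for each value of $t$. A sum of sizes is at least their maximum, so the defect of this measure in the fixed point equation is a positive measure. Its norm is therefore controlled by a single scalar projection. Appendix A uses this fact to reduce SAT to Proposition 3, and completes the proofs of Theorems 1 and 2.

## V. From random trees to random graphs

Draw a random instance with $N$ variables and density $\alpha$, conditioned to be satisfiable. Then draw a uniform solution and a uniform variable. Let $Q_N(t)$ be the probability that its m.s.r. exceeds $t$.

**Corollary 8.** *Consider $k$-XORSAT with $k\ge3$, $q$-COL with $q\ge14$, or $k$-SAT with $k$ large enough. For all $\alpha$ near $\alpha_{\rm p}$ and all $t$, $Q_N(t)\to Q(t)$ as $N\to\infty$. Theorems 1 and 2 therefore hold for $\lim_NQ_N$.*

*Proof.* Call two variables adjacent if they share a constraint. Given a rearrangement of $i$, keep only the changes in the connected component of $i$ within the set of changed variables. The result is still a solution, since each constraint meets at most one component. The event that the m.s.r. is at most $t$ thus depends only on the instance and the solution within distance $\lceil t\rceil$ of $i$. It remains to identify the limit law of this neighborhood.

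*XORSAT.* The m.s.r. does not depend on the solution. The satisfiability threshold is strictly larger than the 2-core threshold $\alpha_{\rm p}$ [4, 13], so the conditioning is immaterial. The claim follows from the local convergence of the hypergraph to the Poisson tree.

*COL.* Let the mean degree be at most $2(q-1)\ln(q-1)$. By [14, Theorem 1.2], any event of vanishing probability in the planted model also has vanishing probability for a random graph with a uniform coloring. The planted model draws the colors first, then uniform bichromatic edges.

In that model, the neighborhoods of two random vertices converge to independent uniformly colored Poisson trees. The fraction of vertices with m.s.r. above $t$ therefore converges in probability to $Q(t)$, and this transfers to the original model.

It remains to check that $\gamma_{\rm p}<2\ln r$. Taking $z=\ln(4r)$ in (14) gives $\gamma_{\rm p}\le\ln(4r)/0.776<2\ln r$ for $r\ge13$.

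*SAT.* We use the recent preprint of He, Li and Yang [15, Theorem 1.1(i)]; see also [8, Lemma 6.2]. It applies for large $k$, at densities below a threshold equal to $2^k\ln2-\frac32\ln2+o_k(1)$. There the neighborhood of a random variable, marked by a uniform solution, converges in law to the Poisson tree marked according to the free-boundary belief propagation fixed point. This is the ensemble of Sec. II. Appendix A shows that $\alpha_{\rm p}\le\frac32\,2^k\ln k/k$, which lies in this range. ∎

## VI. Conclusions and perspectives

The scaling picture of [1, 2] holds on Poisson trees for XORSAT and COL with $k,q\ge3$. It also holds for SAT with large $k$, once the exponent parameter is corrected.

Three questions remain. First, we have not treated SAT for small $k$, where we lack control of the stationary field law and of the linearized recursion. We expect (A15) to remain the right formula there, and the SAT exponents tabulated in [1] should be recomputed with it. Second, on random instances the limit $N\to\infty$ is taken before $\delta\to0$, so the finite size window is not described. Third, our results do not cover a freezing transition inside the condensed phase, which [1] predicts for COL and SAT with small $q$ and $k$.

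## Appendix A: Critical behavior for SAT

Here $k$ is large and $0\le\gamma\le2\ln k$. The symbol $\varepsilon$ denotes any bound $Ce^{-ck}$ with absolute constants $C,c>0$, so it absorbs powers of $k$. In Secs. A.1–A.4, the constants in $O(\cdot)$ terms other than $O(\varepsilon)$ may depend on $k$.

### 1. Basic estimates

Let $C^j$ be the space of functions on $\mathbb R$ with bounded continuous derivatives up to order $j$, with norm $\|f\|_j=\max_{i\le j}\sup|f^{(i)}|$. For a finite signed measure $\xi$, write $\xi(f)=\int f\,d\xi$ and let $|\xi|_j$ be the dual norm. The notation $O_j(\cdot)$ refers to this norm, and only $j\le6$ is used.

The norm $|\cdot|_0$ is the total variation. For a positive measure all these norms equal its mass. Multiplication by $2p$ is bounded in each of them. Convolution in the field variable is denoted by $\star$, and satisfies $|\xi\star\xi'|_{i+j}\le|\xi|_i|\xi'|_j$. Exponentials of measures are taken with respect to $\star$, whose unit is the Dirac mass $\delta_0$.

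Let $\mathcal C$ be the set of symmetric probability laws with second moment at most $\frac14$. Let $\mathcal D$ be the set of positive measures $\mu$ with $\mu\le2p\mathcal P$ for some $\mathcal P\in\mathcal C$. Both sets are convex, and $\mu(1)\le1$ on $\mathcal D$. Define

$$\Lambda(\mu)(f)=\gamma\int f(U)\,d\mu^{\otimes r},\qquad\Lambda^\circ(\mu)=\Lambda(\mu)-\gamma\mu(1)^r\delta_0,$$

$$\Xi(\mathcal P)(f)=2^r\int[f(U)+f(-U)-2f(0)]\,d\mathcal P^{\otimes r}.$$

**Lemma 9.** *View $\Lambda^\circ$ and $\Xi$ as symmetric $r$-linear maps. Give at most three arguments arbitrary values $\xi_i$. Take the others in $\mathcal D$ for $\Lambda^\circ$, and in $\mathcal C$ for $\Xi$. If $\max(2,\sum j_i)\le j\le6$, the result has $|\cdot|_j$ norm at most $\varepsilon\prod|\xi_i|_{j_i}$.*

*Proof.* With sums over $e\in\{0,1\}^r$,

$$U=\ln\sum_e\exp(e\cdot x)-\ln\sum_{e\ne(1,\dots,1)}\exp(e\cdot x).$$

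A partial derivative of $U$ of order between $1$ and $6$ is thus a difference of joint cumulants of two laws on $\{0,1\}^r$. These laws are at total variation distance $\prod p(x_i)\le\min(1,U)$. The derivative is therefore at most $C\min(1,U)$ in modulus, with $C$ absolute.

By the chain rule, the derivatives of order at most $j$ of $f(U)-f(0)$ are bounded by $C\|f\|_jU$. Those of $f(U)+f(-U)-2f(0)$ are bounded by $C\|f\|_jU^2$.

By convexity of $-\ln(1-u)$, we have $U\le\ln(1+e^{x_4})\prod_{i>4}p(x_i)$. On $\mathcal C$ we have $\mathcal P(p^2)\le\frac14+\frac1{64}<0.27$, and so $\mu(p)<0.54$ on $\mathcal D$. After integration over the constrained arguments, all the derivatives in the free ones are at most $C(1+\gamma)\,0.54^r\|f\|_j$ in both cases. ∎

The field recursion is $\mathcal P\mapsto e^{\gamma\Xi(\mathcal P)}$. It preserves $\mathcal C$, since the new variance is $2^k\gamma\,\mathbb EU^2\le\varepsilon$. We use the identity

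$$e^\xi-e^{\xi'}=(\xi-\xi')\star\int_0^1e^{\theta\xi+(1-\theta)\xi'}d\theta,$$

in which the integral is here a probability measure. By Lemma 9, the recursion is an $\varepsilon$-contraction of the compact space $(\mathcal C,|\cdot|_2)$, and it is $\varepsilon$-Lipschitz in $\gamma$. So $\mathcal P_\gamma$ exists, and

$$|\mathcal P_\gamma-\mathcal P_{\gamma'}|_2\le\varepsilon|\gamma-\gamma'|,\qquad|\mathcal P_\gamma-\delta_0|_2\le\varepsilon.\tag{A1}$$

Fix $\gamma'$, and put $\mathcal P=\mathcal P_{\gamma'}$ and $\xi=\mathcal P_\gamma-\mathcal P$. Expanding the fixed point equation gives

$$\xi-\gamma'\,\mathcal P\star\Xi'(\mathcal P)\xi=(\gamma-\gamma')\,\mathcal P\star\Xi(\mathcal P)+O_4((\gamma-\gamma')^2).$$

By the proof of Lemma 9, the left side evaluated at $f$ is $\xi((1-\mathcal K)f)$, where $\mathcal K$ has norm at most $\varepsilon$ on $C^4$. Inverting $1-\mathcal K$ gives, for $f\in C^4$,

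$$(\mathcal P_\gamma-\mathcal P_{\gamma'})(f)=c_f\,(\gamma-\gamma')+O((\gamma-\gamma')^2).\tag{A2}$$

By (A1), $|c_f|\le\varepsilon\|f\|_2$.

Finally, set $V_\gamma(\mu)=2p\,[\mathcal P_\gamma\star(\delta_0-e^{-\Lambda(\mu)})]$. With $y=\mu(1)$, we can write $V_\gamma(\mu)=(1-e^{-\gamma y^r})\delta_0+V_\gamma^\circ(\mu)$, where

$$V_\gamma^\circ(\mu)=(1-e^{-\gamma y^r})\,2p\,(\mathcal P_\gamma-\delta_0)+e^{-\gamma y^r}\,2p\,[\mathcal P_\gamma\star(\delta_0-e^{-\Lambda^\circ(\mu)})].$$

For $0\le\theta\le1$ we have $|e^{-\theta\Lambda^\circ}|_0\le e^{2\gamma}\le k^4$. Lemma 9 and (A1) then give, on $\mathcal D$,

$$|V_\gamma^\circ|_2\le\varepsilon,\qquad|V^\circ_\gamma(\mu)-V^\circ_{\gamma'}(\mu')|_2\le\varepsilon\,(|\mu-\mu'|_2+|\gamma-\gamma'|),\qquad|(V_\gamma^{\circ})''[\xi,\xi]|_4\le\varepsilon|\xi|_2^2.\tag{A3}$$

### 2. The threshold and the critical eigenvectors

Define $\mu_t(f)=\mathbb E[2p(X)f(X)\,\mathbb I(S>t)]$. These measures lie in $\mathcal D$, decrease with $t$, and have mass $Q(t)$. In (3), the $U_j$ of the clauses that contribute more than $t$ to the size form a Poisson process of intensity $\Lambda(\mu_t)$. The exponential formula for Poisson processes gives

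$$\widetilde{\mu^+}=2p\,\big[\mathcal P_\gamma\star\big(\delta_0-e^{-\widetilde{\Lambda(\mu)}}\big)\big].\tag{A4}$$

For $0\le\mu\le2p\mathcal P_\gamma$, the measure $V_\gamma(\mu)$ is $2p$ times the law of $X$, restricted to the event that a thinning of the clauses with intensity $\Lambda(\mu)$ is nonempty. In particular

$$\mu_t\ge\mu_{t+1}\ge V_\gamma(\mu_t),\qquad\mu_\infty=V_\gamma(\mu_\infty).\tag{A5}$$

A nonzero fixed point $0\le\mu\le2p\mathcal P_\gamma$ has mass $y\le2\gamma y^r$, so $y\ge0.9$ for large $k$. Then $0.9\le1-e^{-\gamma y^r}+\varepsilon$ gives $\gamma y^r\ge2$.

At $\gamma=\frac32\ln k$, the inequality $Q(t+1)\ge1-e^{-\gamma Q(t)^r}-\varepsilon$ propagates the bound $Q\ge1-k^{-5/4}$. Thus $2\le\gamma_{\rm p}\le\frac32\ln k$. Since each $Q(t)$ is continuous in $\gamma$, we also get $\phi=\phi_{\rm p}\ge0.9$.

Let $\mu_*$ be $\mu_\infty$ at $\gamma_{\rm p}$, and let $z=\gamma_{\rm p}\phi^r\in[2,\frac32\ln k]$. Let $\Lambda_*,\Lambda',\Lambda''$ be the value of $\Lambda$ and its derivatives in $\mu$ at $(\gamma_{\rm p},\mu_*)$. The measure $F=\mathcal P_{\gamma_{\rm p}}\star e^{-\Lambda_*}$ is the law of $X$ restricted to $\{S<\infty\}$. It is positive, and $|F-e^{-z}\delta_0|_2\le\varepsilon$. The derivative of $V_{\gamma_{\rm p}}$ at $\mu_*$ is

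$$L\xi=2p\,[F\star\Lambda'\xi].$$

For $\gamma$ near $\gamma_{\rm p}$, put $\xi_t=\mu_t-\mu_*$, $g(t)=\xi_t(1)=Q(t)-\phi$ and $Z_t=\mu_t-V_\gamma(\mu_t)$. By (A3),

$$|V_\gamma(\mu_t)-\mu_*|_2\le k^2(|g|+|\Delta|)+\varepsilon|\xi_t|_2.$$

By (A5) the measure $Z_t$ is positive, so $|Z_t|_2=Z_t(1)\le|g|+|V_\gamma(\mu_t)-\mu_*|_2$. Adding the two bounds, and then expanding $V$, we obtain

$$|\xi_t|_2\le k^3(|g|+|\Delta|),\qquad\xi_t-L\xi_t=Z_t+O_4(g^2+|\Delta|).\tag{A6}$$

Split $\Lambda$ into its Dirac part and $\Lambda^\circ$. The adjoint of $L$ becomes $L^*f=\pi(f)+\mathcal Ef$, where $\pi=\gamma_{\rm p}r\phi^{r-1}\,2pF$ and $\mathcal E$ has norm at most $\varepsilon$ on $C^j$ for $2\le j\le6$. Define

$$f^\sharp=(1-\mathcal E)^{-1}f,\qquad\ell=1^\sharp,\qquad v(f)=\pi(f^\sharp).$$

Then $\|\ell-1\|_6\le\varepsilon$, and for every $\xi$

$$(\xi-L\xi)(f^\sharp)=\xi(f)-\xi(1)\,v(f).\tag{A7}$$

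Taking $f=1$ and using (A6),

$$0\le Z_t(\ell)=(1-v(1))\,g(t)+O(g(t)^2+|\Delta|).\tag{A8}$$

We claim that $v(1)=1$. At $\Delta=0$, $g(t)$ tends to $0$. It stays positive, because any number of clauses may each contribute exactly $1$ to $S$. So (A8) gives $v(1)\le1$.

For $\Delta>0$ we have $g(\infty)=-\phi$, while (A5) and the bounds above give $g(t+1)\ge-C(|g(t)|+\Delta)$. Given a small $\eta$, take $0<\Delta\le\eta^2$ so small that $|g(t_0)|\le\eta$ for some $t_0$. At the first $t\in t_0+\mathbb N$ with $g(t)<-\eta$, we have $g(t)\ge-2C\eta$. Then (A8) gives $1-v(1)\le O(\eta)$, which proves the claim.

It follows that $L^*\ell=\ell$, and that $|Z_t|_0\le2Z_t(\ell)=O(g^2+|\Delta|)$. Equations (A6) and (A7) now give, for every $t$,

$$\xi_t=g(t)\,v+O_4(g(t)^2+|\Delta|).\tag{A9}$$

At $\Delta=0$, $v$ is thus the limit in $|\cdot|_4$ of the probability measures $\xi_t/g(t)$. Convergence in this norm implies tightness, so $v$ is a probability measure. It satisfies $Lv=v$ by (A7), and $|v-\delta_0|_4\le\varepsilon$ by its definition.

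We shall also need that $V_{\gamma_{\rm p}}$ has no nonzero fixed point $0\le\mu\le\mu_*$ other than $\mu_*$. Suppose that $\mu$ is one, and put $\xi=\mu_*-\mu$. The function

$$\theta\mapsto\big(V_{\gamma_{\rm p}}(\mu_*-\theta\xi)-\mu_*+\theta\xi\big)(\ell)$$

vanishes at $0$ together with its derivative, and it vanishes at $1$. Along the segment the mass $y$ satisfies $2\le\gamma_{\rm p}y^r\le2\ln k$, so

$$\frac{d^2}{dy^2}\big(1-e^{-\gamma_{\rm p}y^r}\big)=-r\gamma_{\rm p}y^{r-2}e^{-\gamma_{\rm p}y^r}(r\gamma_{\rm p}y^r-r+1)\le-1.$$

By (A3) and $|\xi|_2=\xi(1)>0$, the function is strictly concave. This is a contradiction.

### 3. Reduction to the general case

Define

$$\Psi(u)=\int(2p\ell)(x+u)\,F(dx),\qquad\kappa_1=\Lambda''[v,v](\Psi),\qquad\kappa_2=(\Lambda'v\star\Lambda'v)(\Psi),\qquad\lambda=\frac{\kappa_1}{\kappa_2}.$$

We have $\inf_{u\ge0}\Psi(u)>0$ and $\|\Psi-2e^{-z}p\|_2\le\varepsilon$. The identity $L^*\ell=\ell$ reads $(\Lambda'\xi)(\Psi)=\xi(\ell)$. By Lemma 9, $\lambda=(r-1)/(rz)+O(\varepsilon)$, which lies in $(0,1)$.

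Let $m_t=\Lambda(\mu_t)-\Lambda_*$. Define $\Psi_\gamma$ like $\Psi$, with $\mathcal P_\gamma\star e^{-\Lambda_*}$ in place of $F$. It is bounded in $C^6$, and $\|\Psi_\gamma-\Psi\|_4=O(|\Delta|)$. Testing (A4) against $\ell$ and using (A2) gives the analog of (15):

$$\widetilde{\xi^+}(\ell)=\kappa_0\Delta+O(\Delta^2)+(\delta_0-e^{-\tilde m})(\Psi_\gamma).\tag{A10}$$

The first two terms come from $(\mathcal P_\gamma-\mathcal P_{\gamma_{\rm p}})\star(\delta_0-e^{-\Lambda_*})$. They do not depend on $s$, and $|\kappa_0|\le\varepsilon$.

By monotonicity, $|m_t-m_{t'}|_0\le\gamma r|g(t)-g(t')|$. By (A6) and (A9),

$$m_t=O_2(|g|+|\Delta|),\qquad m_t=g\,\Lambda'v+O_4(g^2+|\Delta|),\tag{A11}$$

$$m_t(\Psi_\gamma)-\xi_t(\ell)=\frac{\kappa_1}2g^2-\frac{\Lambda_*(\Psi)}{\gamma_{\rm p}}\Delta+O(|g|^3+|\Delta|^{3/2}).\tag{A12}$$

Expand (A10) as in (16). Convolutions now act on both the size and the field, and $\rho_2,\rho_3$ are measures in both variables, of bounded total variation. By (A11) and Hölder's inequality, $(m*m)(\Psi_\gamma)$ equals $\kappa_2\,g*g$ up to the error allowed in (H1). The cubic term is bounded by Lemma 7, using $|\xi\star\xi'\star\xi''|_6\le|\xi|_2|\xi'|_2|\xi''|_2$. Also $0\le I_{\xi(\ell)}-I_{\xi^+(\ell)}\le2$.

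Together with (A12), this gives (H1) with

$$\sigma=\frac2{\kappa_2}\Big(\frac{\Lambda_*(\Psi)}{\gamma_{\rm p}}-\kappa_0\Big)\Delta.$$

The bracket equals $\phi^re^{-z}+O(\varepsilon)$, so it is positive.

Next, split $\Lambda$ again and apply the convexity inequality of Sec. IV B to its Dirac part. With (A6) this gives

$$m_t(\Psi_\gamma)-\xi_t(\ell)\ge\Psi(0)\gamma_{\rm p}\phi^{r-2}g^2-\varepsilon|\xi_t|_2^2-O(|\Delta|)\ge k^{-2}g^2-O(|\Delta|).$$

So (17) and (18) hold, with $m$ measured in $|\cdot|_2$ and $m*m$ in $|\cdot|_4$. They imply (H2) and (H3) as before. Proposition 3 gives (i), (ii) and (5).

### 4. The final scale

The laws of $(X,S/t'_\sigma)$ on $\mathbb R\times[0,\infty]$ are tight. In this subsection $\mu_t$ denotes the right-continuous family associated with a subsequential limit. It satisfies (A4) at $\gamma_{\rm p}$, with $\mu$ in place of $\mu^+$. Put $y=3b/2$. By (5) and (A9),

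$$\mu_t=\mu_*-t^bv+O_4(t^y)\qquad(t\to0).\tag{A13}$$

Thus $\mu_0=\mu_*$, and $|\mu_t-\mu_*|_0=O(t^b)$ by monotonicity. The measure $\mu_\infty$ is a fixed point below $\mu_*$ and different from it, so it is zero.

Let $\mu^1,\mu^2$ be two limits. Put $w=\mu^1-\mu^2$ and $m^i=\Lambda(\mu^i)-\Lambda_*$. Let $\Omega_t$ be the average of the derivative of $\Lambda$ over the segment $[\mu^1_t,\mu^2_t]$. Subtracting the two equations gives

$$w_t=2p\int_{[0,t]}\rho(du)\star\Omega_{t-u}w_{t-u},\tag{A14}$$

where $\rho$ has Laplace transform $\int_0^1F\star e^{-\theta\tilde m^1-(1-\theta)\tilde m^2}d\theta$. The measures $-dm^i$ are positive and carried by $u>0$. So $\rho$ is positive and finite, and

$$\rho(\{0\})=F,\qquad\rho((0,u])=u^b\,F\star\Lambda'v+O_4(u^y).$$

We first show that $w$ vanishes near $0$. Let $Y=\sup_{0<t\le t_0}t^{-y}|w_t|_4$, which is finite by (A13). For $t\le t_0$, Eq. (A14) gives

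$$w_t-Lw_t=2p\,[F\star(\Omega_t-\Lambda')w_t]+2p\int_{(0,t]}\rho(du)\star\Omega_{t-u}w_{t-u}=O_4(Yt^{b+y}).$$

By (A7), $w_t=w_t(1)\,v+O_4(Yt^{b+y})$. Insert this in the middle expression and test against $\ell$, which annihilates the left side. Since $(\Omega_t-\Lambda')v=-t^b\Lambda''[v,v]+O_4(t^y)$, we find

$$\kappa_1t^b\,w_t(1)=\int_{(0,t]}w_{t-u}(1)\,\bar\rho(du)+O(Yt^{2y}).$$

Here $\bar\rho(du)=(\rho(du)\star\Lambda'v)(2p\ell)$ is a positive measure with $\bar\rho((0,u])\sim\kappa_2u^b$. Therefore

$$\int_{(0,t]}(t-u)^y\,\bar\rho(du)\sim\kappa_2\,\Theta\,t^{b+y},\qquad\Theta=\frac{\Gamma(1+b)\Gamma(1+y)}{\Gamma(1+b+y)}.$$

The quantity $\Theta=\int_0^1(1-u)^y\,d(u^b)$ is strictly decreasing in $y$ and equals $\lambda$ at $y=b$. So $\Theta<\lambda$. We obtain $Y\le(\Theta/\lambda+o(1))\,Y$ as $t_0\to0$, and hence $Y=0$ for small $t_0$.

Now suppose that $w=0$ on $[0,t_1)$, with $t_1>0$. For $t\ge t_1$ and any positive measure $\xi$, the measure $(\Lambda'-\Omega_t)\xi$ is positive, with mass at least a fixed multiple of $\xi(1)$. Hence $(\Omega_t\xi)(\Psi)\le(1-c)\,\xi(\ell)$ for some $c>0$.

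Write $|w_t|$ for the variation measure of $w_t$. For $t\in[t_1,t_1+u]$, Eq. (A14) gives

$$|w_t|(\ell)\le(1-c)\,|w_t|(\ell)+C\,|\rho((0,u])|_0\sup_{t_1\le s\le t_1+u}|w_s|(\ell).$$

For small $u$ this forces $w=0$ on $[t_1,t_1+u]$. So $w=0$ everywhere, and the limit is unique.

The limit law of $S/t'_\sigma$ is compound Poisson with arbitrarily small positive jumps. The positive weight $2p(X)$ does not change its support, so $\mathcal Q(t)=\mu_t(1)$ is strictly decreasing. This proves (iii).

Finally, $Q(t)\le2\,\mathbb P(S>t)$, and $S-1$ is compound Poisson, its jumps above $t$ having intensity $\gamma Q(t)^r$. So (20) still holds, and (iv) follows.

### 5. Asymptotics at large $k$

For $j=1,2$, let $U^{(j)}$ be $U$ evaluated at independent arguments, $j$ of law $v$ and $r-j$ of law $\mu_*/\phi$. Let $\hat U^{(1)}$ be an independent copy of $U^{(1)}$. The definition $\lambda=\kappa_1/\kappa_2$ reads

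$$\lambda=\frac{2^k(k-2)}{\alpha_{\rm p}k(k-1)\phi_{\rm p}^{k-1}}\cdot\frac{\mathbb E\,\Psi(U^{(2)})}{\mathbb E\,\Psi(U^{(1)}+\hat U^{(1)})}.\tag{A15}$$

All constants below are absolute. Both $v$ and $\mu_*/\phi$ are within $\varepsilon$ of $\delta_0$ in $|\cdot|_4$. Under either law, $p$ has mean $\frac12+O(\varepsilon)$ and second moment $\frac14+O(\varepsilon)$.

Use $U\le\ln(1+e^{x_r})\prod_{i<r}p(x_i)$, with $x_r$ of law $\mu_*/\phi$. This gives $\mathbb E(U^{(j)})^2=O(4^{-k})$. Since $0\le U-\prod p(x_i)\le U^2/2$, we also get $\mathbb EU^{(j)}\sim2^{1-k}$.

The bound $\|\Psi-2e^{-z}p\|_2\le\varepsilon$ gives, uniformly in $u\ge0$,

$$\Psi(u)/\Psi(0)=1+\big(\tfrac12+O(\varepsilon)\big)u+O(u^2).$$

The second factor in (A15) is therefore

$$\frac{1+2^{-k}+o(2^{-k})}{1+2\cdot2^{-k}+o(2^{-k})}=1-2^{-k}+o(2^{-k}).$$

This proves (4), and completes the proofs of Theorems 1 and 2. ∎
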